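# Spectral recovery of latent tree models under arbitrary low rank perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent tree models are often reconstructed from a matrix of pairwise similarities between the observed variables. The guarantees for neighbor joining and its spectral variants require this matrix to be close to that of a tree. One hidden confounder, hybridization event or corrupted sequence can violate this requirement, since it adds a term of low rank but large norm. We show that the number of topological errors can be bounded by the rank of this term alone. We give a deterministic polynomial time algorithm whose input is the matrix of a tree, plus noise of small constant spectral norm, plus an arbitrary symmetric matrix of unknown rank $q$. Its output is within $O(q)$ tree bisection and reconnection moves of the true tree, regardless of the number of leaves. The bound is optimal up to a constant. It holds for all tree shapes up to the Kesten–Stigum threshold, and cannot hold beyond it. As a consequence, data from a phylogenetic network of any shape with $q$ reticulations and edges in this range yields a tree within $O(q)$ moves of every tree the network displays.

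**Keywords:** latent tree models, spectral methods, neighbor joining, canonical correlations, model misspecification, phylogenetic networks

## 1 Introduction

A latent tree model explains the dependence between $m$ observed variables by a tree of hidden ones. In applications the tree is seldom the whole explanation. Species hybridize, populations mix, measurements share unobserved causes, and some sequences are wrong. One would like to know how much of the tree can still be recovered.

The classical stability results do not answer this question. Atteson [3] proved that neighbor joining [2] is correct when every estimated distance has error below half the shortest edge. Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger [1] introduced spectral neighbor joining (SNJ), and proved an analogue in the spectral norm. Suppose that the affinities of adjacent nodes lie between $\delta$ and $\xi<1$, with $\delta^2>1/2$. Then SNJ recovers the tree from any estimate $\hat R$ of its affinity matrix $R$ with

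$$\|\hat R-R\|\le \tfrac12\delta^3(1-\xi^2).$$

The radius does not depend on $m$. However, one hidden factor that affects all variables can have norm of order $m$. It changes every entry of $R$, and it destroys the rank one structure on which SNJ relies. Other spectral methods [4, 5] and the methods with the best sample complexity [6, 7, 8] are likewise analyzed for data generated by a tree.

Two lines of work address departures from the model. The first separates a low rank term from a graphical model on the observed variables. Chandrasekaran, Parrilo and Willsky [9] do so for sparse models under an incoherence condition. Liu and Willsky [10] consider a fully observed tree with additional hidden hubs, and give an iterative method that improves the likelihood at each step. A latent tree poses a further difficulty. Its own hidden nodes produce large eigenvalues at many scales, so the perturbation cannot be identified with the top of the spectrum.

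The second line treats specific violations of a latent tree model. Zhang and Tan [11] modify SNJ to tolerate a limited number of corrupted samples. Anandkumar and Valluvan [12] learn latent graphs with cycles, assuming large girth and correlation decay. In population genetics, TreeMix [13] fits a tree to a covariance matrix and then adds admixture edges heuristically. We are not aware of an efficient method with a guarantee for latent trees under an unrestricted perturbation, even of rank one.

**Our contribution.** We measure the error by the tree bisection and reconnection (TBR) distance. In Section 3 we describe an algorithm, spectral joining with repair (SJR), whose output satisfies

$$d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le C\cdot\#\{j:\sigma_j(\hat R-R)>c\}$$

for every symmetric input $\hat R$. Here $\sigma_j$ is the $j$th largest singular value, and $c,C>0$ do not depend on $m$. The guarantee of [1] corresponds to the case where this count is zero. We prove the bound in Section 4, show that it is tight, and derive a finite sample version. In Section 5 we apply it to hidden factors and phylogenetic networks. Section 6 compares it with the guarantee for SNJ.

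## 2 Problem setup

Let $\mathcal T$ be an unrooted bifurcating tree whose terminal nodes are $[m]=\{1,\dots,m\}$, with $m\ge4$. Fix $k\ge1$. Every node $v$ carries a standard Gaussian vector $h_v\in\mathbb R^k$, and these vectors are jointly Gaussian and Markov on $\mathcal T$. Thus the matrices $r(u,v)=\mathbb E[h_uh_v^T]$ multiply along paths. Terminal node $i$ reports an invertible linear image $x_i$ of $h_i$. We denote by $R\in\mathbb R^{km\times km}$ the covariance of $x=(x_1,\dots,x_m)$.

Only $R$ enters our main theorem, so the Gaussian vectors are just a way to represent it. For $k=1$ and $x_i=h_i$ we obtain the affinity matrix of [1]. A general Markov model with $d$ states gives a matrix of this form with $k=d-1$. To see this, encode each state by the indicators of its first $d-1$ values, which makes all conditional expectations along edges affine.

A *clan* $A$ is the set of terminal nodes on one side of an edge. The endpoint on that side is the *root* of $A$, and the other endpoint is its *parent* $p_A$. For $U\subseteq[m]$, let $V_U\subseteq\mathbb R^{km}$ be the corresponding coordinate subspace, and let $M_U$ be the corresponding principal submatrix of a matrix $M$. For $\Sigma\succ0$, the *canonical correlations* of $U$ are

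$$\rho_j(U;\Sigma)=\sigma_j\big(\Sigma_U^{-1/2}\,\Sigma_{U,U^c}\,\Sigma_{U^c}^{-1/2}\big),\tag{1}$$

with $\rho_j=0$ when $j$ exceeds a dimension of this matrix. They are the cosines of the principal angles between $V_U$ and $V_{U^c}$ in the inner product $\Sigma$.

We assume that for known constants $0<\kappa,\xi<1$, all edges $(u,v)$, all clans $A$ and all $i\in[m]$,

$$\|r(u,v)\|\le\xi,\qquad \rho_k(A;R)\ge\kappa,\qquad \kappa I\preceq R_{\{i\}}\preceq I.\tag{2}$$

The first condition excludes very short edges, and the last fixes the scale. Together they give $\lambda_0I\preceq R\preceq mI$ with $\lambda_0=\kappa(1-\xi)$, see Eq. (A.2). The middle condition says that the two sides of every edge are correlated. By the following lemma, it holds for every tree shape in the Kesten–Stigum regime.

**Lemma 2.1.** *If all singular values of all edge matrices $r(u,v)$ are at least $\delta$, where $\delta^2>1/2$, then $\rho_k(A;R)\ge2\delta^2-1$ for every clan $A$.*

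The condition also holds for any $\delta>0$ if every clan has a terminal node within a bounded distance of its root, as in a caterpillar.

The input is a symmetric matrix

$$\hat R=R+E+L,\qquad -\epsilon R\preceq E\preceq\epsilon R,\qquad \operatorname{rank}L\le q.\tag{3}$$

Nothing else is assumed about $L$, and $q$ is unknown.

A TBR move deletes an edge of a tree and reconnects the two components by a new edge, suppressing nodes of degree two. The distance $d_{\rm TBR}$ is the least number of moves between two trees. An *agreement forest* of two trees is a partition of $[m]$ such that each part induces the same topology in both, and the parts span disjoint subtrees in both. Allen and Steel [14] proved that $d_{\rm TBR}+1$ is the least number of parts in an agreement forest. A bound of $O(q)$ on $d_{\rm TBR}$ therefore means that the two trees coincide after $O(q)$ edges are cut.

Throughout, $c$ and $C$ denote positive constants that depend only on $k,\kappa,\xi$ and may change from line to line.

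## 3 The spectral joining with repair algorithm

The algorithm alternates between two procedures. The first builds a tree from a working matrix $\Sigma$, and reports the clusters it could not place. If there are many, the second uses them to repair $\Sigma$. Proofs of the lemmas in this section appear in Appendix A.

### 3.1 Canonical correlations of unions of clans

SNJ examines the singular values of the block $R_{U,U^c}$. We use the whitened block in Eq. (1), because of the following identity, which follows from the Schur complement formula:

$$\text{the eigenvalues of }\ \Sigma_U\,(\Sigma^{-1})_U\ \text{ are }\ \big(1-\rho_j(U;\Sigma)^2\big)^{-1},\qquad j\le k|U|.\tag{4}$$

A test that compares $U$ with all other terminal nodes thus depends only on two diagonal blocks.

Given a partition of $[m]$ into at least three clans, let $\mathcal T^*$ be the tree obtained by contracting each of them to a leaf. Two leaves form a *cherry* if they have the same parent. Three leaves form a *connected triple* if their parents induce a connected subgraph.

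**Lemma 3.1.** *There is a constant $g=g(\kappa,\xi)\in(0,1)$ with the following properties.*

1. *If $A$ is a clan, then $\rho_1(A;R)\le\xi$ and $\rho_{k+1}(A;R)=0$.*
2. *If $U\ne[m]$ is a union of two disjoint clans and is not a clan, then $\rho_{2k}(U;R)\ge g$ and $\rho_{2k+1}(U;R)=0$.*
3. *Let $U$ be the union of three leaves of $\mathcal T^*$. If the triple is connected, then $\rho_{2k+1}(U;R)=0$. If it is not connected and contains no cherry, then $\rho_{2k+1}(U;R)\ge g$.*

Connected triples determine the order of the leaves along a path.

**Lemma 3.2.** *In a bifurcating tree with at least six leaves, every leaf lies in at most eight connected triples. Let $A_1,\dots,A_5$ be distinct leaves such that*

$$\{A_1,A_2,A_3\},\qquad\{A_2,A_3,A_4\},\qquad\{A_3,A_4,A_5\}\tag{5}$$

*are connected. Then the parent of $A_3$ has two internal neighbors, and they are the parents of $A_2$ and $A_4$.*

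The next lemma holds for any $\Sigma\succ0$. It will let us extract information from merges made after an error.

**Lemma 3.3.** *If $A\subset B$ and $\rho_{k+1}(A;\Sigma),\rho_{k+1}(B;\Sigma)\le\tau\le1/2$, then $\rho_{2k+1}(B\setminus A;\Sigma)\le2\tau$.*

### 3.2 Building a tree

Write $\rho_j(U)=\rho_j(U;\Sigma)$. Let $\tau_0=g/2$, and let $\tau<\tau_0/2$ be a small constant. A set $A$ is *tame* if $\rho_1(A)\le(1+\xi)/2$. Three disjoint sets form a *tight triple* if all are tame, their union has $\rho_{2k+1}\le2\tau$, and the union of any two has $\rho_{k+1}>\tau_0$.

The procedure $\mathrm{Build}(\Sigma)$ has three stages.

**I. Joining.** Start with the $m$ singleton clusters. Call two current clusters $A,B$ *admissible* if

- both are tame and $\rho_{k+1}(A\cup B)\le\tau$, and
- $\rho_{k+1}(A'\cup B)>\tau_0$ and $\rho_{k+1}(A\cup B')>\tau_0$ for all earlier clusters $A'\subsetneq A$ and $B'\subsetneq B$.

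While there are more than three clusters and some pair is admissible, merge such a pair. The clusters left at the end are *surviving*. Each carries the rooted tree of its merges.

**II. Pruning.** List all tight triples of surviving clusters. While some cluster lies in at least nine listed triples, choose nine of them, mark all their members as *discarded*, and delete every triple with a discarded member from the list.

**III. Chaining.** A surviving cluster $A_3$ is *regular* if the listed triples containing it are exactly those of Eq. (5), for five distinct clusters. We then call $A_2$ and $A_4$ its *links*. Let $Z$ be the set of all other surviving clusters, including the discarded ones.

Connect two regular clusters if each is a link of the other. This gives disjoint paths and cycles. Remove one edge from each cycle, and concatenate the paths and the members of $Z$ into one sequence. Let $\hat{\mathcal T}$ be the caterpillar on this sequence, with every cluster replaced by its rooted tree. Return $\hat{\mathcal T}$ and $Z$.

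### 3.3 Repairing the matrix

Let $J=\Sigma^{-1}$. For a cluster $A$, put $t=\min\{k+1,k|A|\}$, and let $u_j,v_j$, $j\le t$, be the leading left and right singular vectors of $J_A^{1/2}\Sigma_A^{1/2}$. Regard $y_j=\Sigma_A^{-1/2}v_j$ and $\phi_j=J_A^{-1/2}u_j$ as elements of $V_A$, and define

$$G_A=\sum_{j\le t}\Big(\Sigma^{-1/2}\phi_j\phi_j^T\Sigma^{-1/2}-\Sigma^{1/2}y_jy_j^T\Sigma^{1/2}\Big).$$

This is a difference of two orthogonal projections of rank $t$. A step in this direction adds noise to $A$ and reduces the variance of the combinations that are best predicted from outside $A$.

To measure how far $\Sigma$ is from a matrix $M\succ0$, we use

$$W(M)=2\Sigma^{1/2}(\Sigma+M)^{-1}\Sigma^{1/2}-I.$$

Its eigenvalues are $(\lambda-1)/(\lambda+1)$, where $\lambda$ ranges over the eigenvalues of $M^{-1}\Sigma$.

SJR has three further constant parameters $s,C_1,C_2$. It first clips the eigenvalues of $\hat R$ to $[\lambda_0/2,2m]$, which gives a matrix $\bar R$. Then, for $b=1,2,4,\dots$, it sets $\Sigma=\bar R$ and repeats the following iteration $\lceil C_2b\log m\rceil$ times.

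1. If $\|W(\bar R)\|_F^2\ge16b$, set $G=-W(\bar R)/4$.
2. Otherwise run $\mathrm{Build}(\Sigma)$. If $|Z|\le C_1b$, stop and output $\hat{\mathcal T}$. If not, set $G=\frac{s}{|Z|}\sum_{A\in Z}G_A$.
3. Replace $\Sigma$ by $\Sigma^{1/2}(I+G)\Sigma^{1/2}$.

Each iteration takes polynomially many arithmetic operations and eigendecompositions.

### 3.4 Related methods

Several ingredients come from earlier work. The rank tests, and the fact that non-adjacent clans have a gap independent of $m$, are due to [1]. Lemma 3.1 extends these facts to whitened blocks and to triples. Lemma 2.1 is a form of the standard Kesten–Stigum bound for linear estimators, see [8, 17].

Stages I and III parallel the subtree and chain reductions of [14]. Bounding the TBR distance by a count of local conflicts is an idea used for parsimony distances in [15, 16], where both trees are given. The potential function in Section 4.4 is the S-divergence [18]. The outer loop, in which a failed attempt reveals a way to improve the input, is in the spirit of filtering in robust statistics [19].

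## 4 Analysis

We state the main theorem in Section 4.1 and prove it in Sections 4.2–4.4. Section 4.5 treats finite samples. The auxiliary lemmas are proved in Appendix B.

### 4.1 Recovery up to $O(q)$ moves

**Theorem 4.1.** *For every $k,\kappa,\xi$ there are constants $\epsilon,C_*>0$ and a choice of the parameters of SJR such that the following holds. If $R$ satisfies Eq. (2) and $\hat R$ satisfies Eq. (3), then SJR stops after $O((q+1)\log m)$ iterations, and*

$$d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le C_*\,q.$$

Any symmetric matrix $\hat R-R$ splits into its eigenvalues of modulus at most $\lambda_0\epsilon$ and the rest. Since $R\succeq\lambda_0I$, this gives a guarantee with no assumption on the input.

**Corollary 4.1.** *For every symmetric $\hat R$,*

$$d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le C_*\,\#\{j:\sigma_j(\hat R-R)>\lambda_0\epsilon\}.$$

The next lemma shows that the theorem is tight in two respects. Let $R_{\mathcal T}$ denote the affinity matrix of $\mathcal T$ when $k=1$ and all edges have affinity $\delta\in(0,1)$.

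**Lemma 4.1.**

1. *For any two trees, $\operatorname{rank}(R_{\mathcal T}-R_{\mathcal T'})\le12\,d_{\rm TBR}(\mathcal T,\mathcal T')$. Consequently, for $q\le m$, every estimator has error at least $\frac12\lfloor q/12\rfloor$ on some input $R_{\mathcal T}+L$ with $\operatorname{rank}L\le q$.*
2. *Let $\delta^2<1/2$ and $\epsilon>0$. For infinitely many $m$ there are trees with $\|R_{\mathcal T}-R_{\mathcal T'}\|\le\epsilon$ and $d_{\rm TBR}(\mathcal T,\mathcal T')\ge c(\delta,\epsilon)\,m$, where $c(\delta,\epsilon)>0$.*

Beyond the threshold, then, noise of any fixed norm can force a linear number of errors even when $q=0$.

On the input $R_{\mathcal T'}$, SJR returns $\mathcal T'$. Viewing this input as a perturbation of $R_{\mathcal T}$ gives a spectral description of the TBR distance.

**Corollary 4.2.** *If $\delta^2>1/2$, then for all trees $\mathcal T,\mathcal T'$,*

$$\frac{d_{\rm TBR}(\mathcal T,\mathcal T')}{C_*}\le\#\{j:\sigma_j(R_{\mathcal T}-R_{\mathcal T'})>\lambda_0\epsilon\}\le12\,d_{\rm TBR}(\mathcal T,\mathcal T').$$

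The proof of Theorem 4.1 uses two more constants, $\theta$ and $\eta$. We choose $\tau,\theta,\eta$ in this order, each sufficiently small in terms of its predecessors, and set $\epsilon=\eta/4$. In the proof, $c$ and $C$ do not depend on these choices. Constants that may depend on them are written $C_\eta$.

### 4.2 The effect of a low rank perturbation on the tests

Let $K=R^{-1}$. Suppose that $R^{-1}\Sigma$ has at most $Q$ eigenvalues outside $[e^{-\eta},e^{\eta}]$. Write $R=TT^T$ and $\Sigma=T\Lambda T^T$ with $\Lambda$ diagonal, and let $\Pi$ be the coordinate projection onto these outlying eigenvalues. Put $R^o=T\Pi T^T$ and $K^o=T^{-T}\Pi T^{-1}$. We call a clan $A$

- *typical* if $R^o_A\preceq\eta R_A$ and $K^o_A\preceq\eta K_A$,
- *clean* if it is typical, $\Sigma_A\preceq(1+\theta)R_A$ and $J_A\preceq(1+\theta)K_A$.

A clan contained in a typical clan is typical. A rank one perturbation may leave no clan clean. In contrast, few clans in any partition are atypical, however large the perturbation is.

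**Lemma 4.2.** *A partition of $[m]$ into at least three clans contains at most $C_\eta Q$ atypical clans. If $U$ is a union of at most three disjoint typical clans, then*

$$\Sigma_U\succeq(1-C\eta)R_U,\qquad J_U\succeq(1-C\eta)K_U.\tag{6}$$

*If these clans are clean, then also $\Sigma_U\preceq(1+C\theta)R_U$ and $J_U\preceq(1+C\theta)K_U$.*

The eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence Eq. (4) gives

$$\rho_j(U)^2\ge\rho_j(U;R)^2-C\eta\quad\text{(typical clans)},\qquad \rho_j(U)^2\le\rho_j(U;R)^2+C\theta\quad\text{(clean clans)}.\tag{7}$$

The first inequality is the basis of the proof. On typical clans, the perturbation can essentially only increase canonical correlations. It may prevent a correct merge, but it cannot cause a wrong one.

**Lemma 4.3.**

1. *If $U\neq[m]$ is a union of two disjoint typical clans and is not a clan, then $\rho_{k+1}(U)>\tau_0$.*
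2. *A tight triple of typical leaves of $\mathcal T^*$ is connected.*
3. *Clean clans are tame. If two disjoint clean clans have a clan as their union, this union has $\rho_{k+1}\le\tau$. A connected triple of clean leaves of $\mathcal T^*$ that contains no cherry is tight.*

The next lemma shows that a typical clan which is not clean supplies a useful repair direction.

**Lemma 4.4.** *Let $e^{-\eta/2}R\preceq R_0\preceq e^{\eta/2}R$. Every typical clan $A$ satisfies $\operatorname{tr}(W(R_0)G_A)\le C\eta$. If $A$ is typical but not clean, then $\operatorname{tr}(W(R_0)G_A)\le C\eta-c\theta^2$.*

### 4.3 The output of Build

**Proposition 4.1.** *Suppose that $R^{-1}\Sigma$ has at most $Q$ eigenvalues outside $[e^{-\eta},e^\eta]$, where $Q\ge1$. Let $Z'$ be the set of members of $Z$ that are typical clans but are not clean. Then all but $C_\eta Q$ members of $Z$ are typical clans, and*

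$$d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le C_\eta Q+2|Z|,\qquad |Z|\le C_\eta Q+300|Z'|.$$

*Proof.* The proof has four steps. The first two isolate $C_\eta Q$ clusters away from which the tests can be trusted. The last two prove the two inequalities.

**Step 1: The wrong merges.** Call a cluster of Stage I *correct* if it and all clusters inside it are clans. The rooted tree of a correct cluster agrees with $\mathcal T$. The maximal correct clusters, which we call *blocks*, partition $[m]$ into at least three clans. Let $\mathcal T^*$ be the corresponding contracted tree. The blocks form an agreement forest, so the proposition is immediate if there are at most five. Assume there are at least six.

By Lemma 4.2, at most $M=C_\eta Q$ blocks are atypical. A minimal incorrect cluster is a union of two blocks, is not a clan, and has $\rho_{k+1}\le\tau$. By Lemma 4.3(1), it contains an atypical block. These clusters are disjoint, so there are at most $M$ of them. It follows that at most $M$ surviving clusters are incorrect, and at most $M$ clusters are formed from two incorrect ones.

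Every other incorrect cluster is formed from an incorrect cluster and a block. These clusters make up at most $2M$ *runs*

$$F_i=F_{i-1}\cup B_i,\qquad i=1,\dots,\ell,$$

where $F_0$ is incorrect and the $B_i$ are blocks. Each of $F_0,\dots,F_\ell$ was produced by a merge and so has $\rho_{k+1}\le\tau$. Apply Lemma 3.3 to $F_{i-2}\subset F_{i+1}$. Together with the admissibility conditions, it shows that any three consecutive blocks $B_{i-1},B_i,B_{i+1}$ of a run form a tight triple.

**Step 2: The exceptional blocks.** A block that is not surviving is called *absorbed*. A surviving cluster is *faulty* if it is incorrect or is an atypical block. There are at most $2M$ faulty clusters, which proves the first assertion of the proposition.

By Lemma 4.3(2), a listed triple with no faulty member is connected. By Lemma 3.2, every round of Stage II therefore discards a faulty cluster. A round discards at most 19 clusters, so at most $38M$ are discarded in total. After Stage II, at most $32M$ clusters share a listed triple with a faulty one.

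Call a block *exceptional* if one of the following holds:

- it is atypical or discarded;
- after Stage II, it shares a listed triple with a faulty cluster;
- it is absorbed, and is not the middle one of five consecutive typical blocks of a run.

The set $\mathcal E$ of exceptional blocks has size at most $CM$.

A block outside $\mathcal E$ is *settled* if it is absorbed or regular. Every other block lies in $\mathcal E\cup Z$. Define the links of a settled absorbed block $B_i$ to be $B_{i-1}$ and $B_{i+1}$. Lemmas 4.3(2) and 3.2 give the following property.

$(\ast)$ *The parent of a settled block has two internal neighbors in $\mathcal T^*$, and they are the parents of its links.*

**Step 3: An agreement forest.** Connect two settled blocks if their parents are adjacent in $\mathcal T^*$. By $(\ast)$, this graph is a union of paths, and neighbors in it are links of each other. Hence neighbors are either consecutive in a run or were connected in Stage III.

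Beyond each of its two ends, such a path meets the parent of an unsettled block. That parent has at most two internal neighbors, so there are at most $|\mathcal E|+|Z|$ paths. Also by $(\ast)$, a cycle in Stage III cannot consist of settled blocks only. It contains a faulty cluster or an exceptional block, so there are at most $CM$ cycles.

Cut the paths at the edges that Stage III removed from cycles. The blocks of each resulting piece hang consecutively along a path, in the same order, in both $\mathcal T$ and $\hat{\mathcal T}$. Their union therefore induces the same topology in both trees.

Take these unions and the unsettled blocks as the parts of a partition. A part with one block spans only the subtree of that block. A larger part also spans the parents of its blocks, and no other nodes. Two settled blocks share a parent only at an end of the caterpillar of Stage III. If they lie in different parts, the outer one is a part by itself. Thus the parts span disjoint subtrees in both trees. They form an agreement forest with at most $2(|\mathcal E|+|Z|)+CM$ parts, which proves the first inequality.

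**Step 4: The size of $Z$.** We may assume that more than three clusters survive, so that no surviving pair is admissible.

Consider a cherry $A,B$ of $\mathcal T^*$ with no exceptional member. By $(\ast)$, both blocks lie in $Z$. If both were clean they would be admissible, by parts 1 and 3 of Lemma 4.3. Here we use that $A'\cup B$ is not a clan when $A'\subsetneq A$, and likewise for $A\cup B'$. Hence every cherry meets $\mathcal E\cup Z'$.

In a bifurcating tree, the internal nodes adjacent to no leaf are fewer than the cherries. Mark these nodes of $\mathcal T^*$, the parents of cherries, and the parents of the blocks in $\mathcal E\cup Z'$. At most $3(|\mathcal E|+|Z'|)$ nodes are marked.

We claim that the parent of every block $A_0\in Z$ is within distance four of a marked node. Otherwise, the internal nodes within this distance form a path and carry one block each, say $A_{-4},\dots,A_4$, none of them in $\mathcal E\cup Z'$. None is absorbed. Indeed, the links of a settled absorbed block are absorbed, so $(\ast)$ would force $A_0$ to be absorbed.

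For $|i|\le2$, every listed triple containing $A_i$ is connected. It is therefore one of the three triples of consecutive blocks that contain $A_i$. Since $A_0$ is not regular, one of its three triples is not listed. No member of that triple was discarded, so it is not tight. By Lemma 4.3(3), it has a member $A_i$, $|i|\le2$, that is not clean. This block lies in at most two listed triples, so it belongs to $Z'$. This is a contradiction.

A ball of radius four has at most 46 nodes, each carrying at most two blocks. Adding the incorrect members of $Z$ gives $|Z|\le M+276(|\mathcal E|+|Z'|)$. ∎

### 4.4 Proof of Theorem 4.1

Let $R_0=R+E$. Then $e^{-\eta/2}R\preceq R_0\preceq e^{\eta/2}R$, and the spectrum of $R_0$ lies in $[\lambda_0/2,2m]$. By interlacing, at most $q$ eigenvalues of $\hat R$ are clipped, so $\operatorname{rank}(\bar R-R_0)\le2q$. For every $\Sigma$, the matrix $W(R_0)-W(\bar R)$ has rank at most $2q$ and norm at most two. Hence

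$$\|W(R_0)-W(\bar R)\|_F\le2\sqrt{2q}.\tag{8}$$

**Step 1: The case $q=0$.** The first iteration runs Build on $\Sigma=R_0$, for which all clans are clean. By Lemma 4.3, every merge produces a clan, and an admissible pair exists as long as more than three clusters remain. Thus $\hat{\mathcal T}=\mathcal T$ and $|Z|=3$. Taking $C_1\ge3$, the algorithm stops. From now on let $q\ge1$.

**Step 2: Accuracy.** Whenever Build is called, Eq. (8) gives $\|W(R_0)\|_F\le4\sqrt b+2\sqrt{2q}$. An eigenvalue of $R_0^{-1}\Sigma$ outside $[e^{-\eta/2},e^{\eta/2}]$ contributes at least $\tanh^2(\eta/4)$ to $\|W(R_0)\|_F^2$. Proposition 4.1 therefore applies with $Q=C_\eta(b+q)$. If the algorithm stops, then

$$d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le C_\eta(b+q)+2C_1b.$$

It remains to show that it stops no later than the first $b\ge2q$, which is at most $4q$.

**Step 3: Progress.** Fix this $b$, and consider the potential

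$$\Phi(\Sigma)=2\log\det\frac{\Sigma+R_0}{2}-\log\det\Sigma-\log\det R_0=\sum_\lambda\log\frac{(1+\lambda)^2}{4\lambda}\ \ge0,$$

where $\lambda$ ranges over the eigenvalues of $R_0^{-1}\Sigma$. Initially at most $2q$ of them differ from one, so $\Phi(\bar R)\le2q\log(4m/\lambda_0)$.

Suppose $\|G\|\le1/2$. We use the concavity of $\log\det$ for the first term of $\Phi$, and $-\log(1+z)\le-z+z^2$ for the second. This gives

$$\Phi\big(\Sigma^{1/2}(I+G)\Sigma^{1/2}\big)-\Phi(\Sigma)\le\operatorname{tr}(W(R_0)G)+\|G\|_F^2.\tag{9}$$

First consider an iteration with $w=\|W(\bar R)\|_F\ge4\sqrt b$. The right side of Eq. (8) is at most $w/2$. Hence Eq. (9) is at most $(-\frac14+\frac18+\frac1{16})w^2\le-1$.

Next consider an iteration in which Build returns $|Z|>C_1b$. If $C_1$ is large, Proposition 4.1 gives $|Z'|\ge|Z|/600$. Every cluster satisfies $\|G_A\|\le1$, $\|G_A\|_F^2\le2(k+1)$ and $|\operatorname{tr}(W(R_0)G_A)|\le2(k+1)$. By Lemma 4.4,

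$$\frac1{|Z|}\sum_{A\in Z}\operatorname{tr}(W(R_0)G_A)\le-\frac{c\theta^2}{600}+C\eta+\frac{C_\eta}{C_1}.$$

Choosing $\eta$ small and then $C_1$ large makes the right side at most $-\gamma$, for a constant $\gamma\in(0,1)$. With $s=\gamma/(4(k+1))$, Eq. (9) is at most $-s\gamma/2$.

Every iteration that does not stop thus lowers $\Phi$ by a constant. Since $\Phi\ge0$, the algorithm stops within $C_2b\log m$ iterations if $C_2$ is large. Summing over the values of $b$ gives the bound on the number of iterations. ∎

### 4.5 Required number of samples

Suppose that $|y^T(\hat R-R)y|\le\epsilon\,y^TRy$ on a subspace of codimension $q$. By the min-max principle, $R^{-1/2}(\hat R-R)R^{-1/2}$ has at most $2q$ eigenvalues of modulus above $\epsilon$. Thus Eq. (3) holds with $2q$ in place of $q$. This lets us ignore the sampling error in the perturbed directions.

Given an even number $n$ of samples, let $z_l=x^{(2l)}-x^{(2l-1)}$ and $\hat R=\frac1n\sum_{l\le n/2}z_lz_l^T$.

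**Theorem 4.2.** *Let $R$ satisfy Eq. (2), and let $0<\alpha<1$. Let the samples be i.i.d., with a covariance whose quadratic form agrees with that of $R$ on a subspace of codimension at most $q$. Assume one of the following:*

- *$\|x_i\|\le1$ for all $i$, and $n\ge Cm\log(m/\alpha)$;*
- *the samples are Gaussian, and $n\ge C(m+\log(1/\alpha))$.*

*Then with probability at least $1-\alpha$, SJR returns a tree with $d_{\rm TBR}(\hat{\mathcal T},\mathcal T)\le Cq$. This remains true if an adversary who sees the data overwrites $q$ of the samples and the entire sequences of $q$ terminal nodes.*

*Proof.* Let the columns of $B$ be an $R$-orthonormal basis of the subspace, so that $\|B\|^2\le1/\lambda_0$. Before corruption, $B^T\hat RB$ is an average of $n/2$ independent positive semidefinite matrices with mean $I$. In the first case each has norm at most $2m/\lambda_0$, and the matrix Chernoff inequality [20, Theorem 1.1] gives

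$$\Pr\big(\|B^T\hat RB-I\|>\epsilon\big)\le2km\exp\Big(-\frac{\epsilon^2\lambda_0n}{12m}\Big)\le\alpha.$$

In the second case we use [21, Theorem 4.6.1]. It implies that the empirical second moment of $N$ standard Gaussian vectors in $\mathbb R^D$ is within $\epsilon$ of $I$ with probability $1-\alpha$, once $N\ge C\epsilon^{-2}(D+\log(1/\alpha))$.

Now restrict further to vectors that vanish on the overwritten terminal nodes, and are orthogonal to the old and new $z_l$ of the overwritten samples. The adversary does not change the quadratic form of $\hat R$ on these vectors. The total codimension is at most $(k+3)q$, so Theorem 4.1 applies. ∎

## 5 Hidden factors and phylogenetic networks

Several kinds of misspecification satisfy the hypothesis of Theorem 4.2. Suppose we observe $x+Bf$, where $x$ follows the tree model and $f\in\mathbb R^q$ is a vector of hidden factors. The loadings $B$ are arbitrary, and $f$ may depend on $x$. The covariance agrees with $R$ on the kernel of $B^T$. This includes every Gaussian model that becomes a latent tree satisfying Eq. (2) after conditioning on $q$ additional variables.

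Similarly, changing the matrix of one edge changes $R$ by rank at most $2k$. Edges that are too long or too short for our assumptions therefore cost $O(1)$ moves each.

Our main application is to reticulate evolution. A *binary phylogenetic network* is a directed acyclic graph with one root of out-degree two and $m$ leaves of in-degree one. Every other node has either one parent and two children, or two parents and one child. Nodes of the second type are *reticulations*. To obtain a *displayed tree*, delete one incoming edge at each reticulation, forget the directions, repeatedly remove unlabeled leaves, and suppress nodes of degree two.

We consider models in which every node carries a centered vector $h_v\in\mathbb R^k$ with identity covariance, and

$$h_v=\sum_{u\to v}M_{vu}h_u+\zeta_v,\tag{10}$$

with $\zeta_v$ uncorrelated across nodes. As before, $x_i$ is a linear image of $h_i$ with covariance between $\kappa I$ and $I$. Eq. (10) covers Gaussian admixture graphs. Through whitened indicators, it also covers the general Markov model in which each reticulation chooses a parent independently at each site.

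**Lemma 5.1.** *Let the network have $q\ge1$ reticulations. Suppose that on all edges not entering a reticulation, the singular values of $M_{vu}$ lie in $[\delta,\xi]$. Then every displayed tree carries a model $R$, with edge singular values in $[\delta,\xi]$, whose quadratic form agrees with the covariance of the network on a subspace of codimension at most $9kq$.*

The proof appears in Appendix C. Combining it with Lemma 2.1 and Theorem 4.2 gives the following result, with constants that also depend on $\delta$.

**Corollary 5.1.** *Consider a general Markov model on a network as in Lemma 5.1, with $\delta^2>1/2$. From $O(m\log(m/\alpha))$ sites, with probability at least $1-\alpha$, SJR returns a tree within $O(q)$ TBR moves of every displayed tree.*

The cycles of the network may be short and may overlap in any way. The running time is polynomial for every $q$.

## 6 Comparison with the guarantee for SNJ

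For $q=0$, Theorem 4.1 gives exact recovery within a radius independent of $m$, as does [1, Theorem 4.2]. Our noise is measured relative to $R$, whose norm can grow with $m$. Theorem 4.2 needs $O(m\log m)$ samples, compared with $O(m^2\log m)$ in [1, Theorem 4.3]. For correctly specified symmetric models, other methods need only $O(\log m)$ samples [6, 7], so the gain here lies in the case $q>0$.

In that case exact recovery is impossible by Lemma 4.1. The Robinson–Foulds distance cannot be bounded in terms of $q$ either. Moving one leaf from one end of a caterpillar to the other is a perturbation of bounded rank, and it changes every nontrivial split.

Our constants are large, and we have not evaluated SJR numerically. We also leave open whether $O(q)$ moves can be achieved for all tree shapes when $\delta^2\le1/2$, if the noise level $\epsilon$ is allowed to decrease polynomially with $m$.

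## Appendix A: Proofs of lemmas of Sections 2 and 3

We identify $y\in\mathbb R^{km}$ with the random variable $y^Tx$, and use covariance as the inner product. Let $H_v$ be the span of the coordinates of $h_v$. Let $P_v$ and $P_U$ be the orthogonal projections onto $H_v$ and $V_U$.

Let $A$ be a clan with root $u$ and parent $v$. By the Markov property, all correlations across this edge factor through $P_vP_u$. They are therefore at most $\xi$. Moreover, for $y\in V_A$, the residual $y-P_vy$ is orthogonal to all variables on the side of $v$.

Since $P_{A^c}P_A=P_{A^c}P_vP_uP_A$ has $k$ singular values at least $\kappa$, so do $P_vP_A$ and $P_vP_u$. With $Y_A=P_AH_v$, a space of dimension $k$, we obtain for $w\in H_v$ and $y\in Y_A$

$$\|P_Aw\|\ge\kappa\|w\|,\qquad\|P_uw\|\ge\kappa\|w\|,\qquad\|P_vy\|\ge\kappa\|y\|.\tag{A.1}$$

Next, for any partition of $[m]$ into clans,

$$R\succeq(1-\xi)\bigoplus_AR_A,\qquad K\preceq\frac1{1-\xi}\bigoplus_AR_A^{-1}\preceq\frac1{1-\xi}\bigoplus_AK_A.\tag{A.2}$$

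For two parts, the first inequality follows from the bound $\xi$ on correlations. For more parts, take $y_A\in V_A$. The residuals $y_A-P_{p_A}y_A$ are orthogonal to each other and to all $H_{p_B}$, and have squared norm at least $(1-\xi^2)\|y_A\|^2$. This proves the first inequality. The second follows by inversion, and the third from $R_A^{-1}\preceq K_A$.

**Proof of Lemma 2.1.** Let $a=2-\delta^{-2}\le1$. We show by induction that $\operatorname{Cov}(h_u\mid x_A)\preceq(1-a)I$ for every clan $A$ with root $u$. This is clear for singletons. Otherwise $A$ is the union of two clans $A_1,A_2$ with parent $u$, and by induction $\operatorname{Cov}(h_u\mid x_{A_i})\preceq(1-\delta^2a)I$. By conditional independence,

$$\operatorname{Cov}(h_u\mid x_A)^{-1}=\sum_{i=1,2}\operatorname{Cov}(h_u\mid x_{A_i})^{-1}-I\succeq\frac{1+\delta^2a}{1-\delta^2a}\,I=\frac{1}{1-a}\,I.$$

Applying this on both sides of an edge gives $\rho_k(A;R)\ge\sqrt a\,\delta\sqrt a\ge2\delta^2-1$. ∎

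**Proof of Lemma 3.1.** Part 1 follows from the factorization through $P_vP_u$. If $U$ or $U^c$ is a union of at most two clans, then $R_{U,U^c}$ has rank at most $2k$. The complement of a connected triple is such a union. This proves the vanishing statements.

For the lower bounds, $U$ is a union of two or three clans $A$ with distinct parents. Let $y=\sum_Ay_A$ with $y_A\in Y_A$, and put $\omega=\|P_{U^c}y\|$. These vectors form a space of dimension $2k$ or $3k$, so it suffices to prove $\omega\ge c\|y\|$.

Let $w_A=P_{p_A}y_A$ and $w=\sum_Aw_A$. Among two or three distinct nodes, some edge separates one from the rest. Applying this at most twice gives

$$\|w\|^2\ge(1-\xi)^2\sum_A\|w_A\|^2.$$

We claim that $\|P_{p_A}w\|\le C\omega$ for each $A$. Given the claim, $\|w\|^2=\sum_A\langle w,w_A\rangle\le C\omega\sum_A\|w_A\|$. Then $\omega\ge c\sum_A\|w_A\|\ge c\kappa\|y\|$ by Eq. (A.1), as required.

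To prove the claim, contract the clans and consider the subtree that they span. Each node $p$ of degree two in this subtree is the parent of a clan disjoint from $U$. By Eq. (A.1),

$$\|P_pw\|=\|P_py\|\le\omega/\kappa.\tag{A.3}$$

This proves the claim, unless there are three clans $A,B,D$ and one parent, say $o=p_B$, is the branch point. In that case, since the triple is not connected, we may assume that $p_A$ is not adjacent to $o$. Let $p$ be the neighbor of $o$ on the path to $p_A$.

The vector $z=w_A-P_pw_A$ is orthogonal to $w_B$ and $w_D$. By Eq. (A.3) at $p_A$ and $p$,

$$(1-\xi^2)\|w_A\|^2\le\langle w,z\rangle\le2(\omega/\kappa)\|w_A\|.$$

Hence $\|w_A\|\le C\omega$. It follows that $P_pP_o(w-w_A)=P_p(w-w_A)$ has norm at most $C\omega$. Eq. (A.1) for the edge $(p,o)$ now gives $\|P_ow\|\le C\omega$. ∎

**Proof of Lemma 3.2.** Suppose a leaf belongs to a cherry. The internal neighbor of its parent carries at most one leaf, and every connected triple through the first leaf contains that leaf too. There are at most three such triples. This case cannot occur for $A_3$, because the outer triples in Eq. (5) share only $A_3$.

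Otherwise the parent has two internal neighbors $p',p''$, which define two sides. At most four connected triples through the leaf meet both sides, and at most two lie on each side. This gives the bound of eight.

Suppose that $A_2$ and $A_4$ both lie on the side of $p'$. Each outer triple then contains a leaf attached to $p'$, and these leaves differ. So this side consists of $A_2$ and $A_4$ only. Then $A_1$ and $A_5$ are both attached to $p''$, and the tree has five leaves, a contradiction. Thus $A_2$ and $A_4$ lie on different sides. As the middle triple is connected, their parents are $p'$ and $p''$. ∎

**Proof of Lemma 3.3.** Here we use the inner product $\Sigma$. There is a subspace of codimension at most $k$ in $V_A$ whose vectors have correlation at most $\tau$ with $V_{A^c}$. Likewise, there is one in $V_{B^c}$ whose vectors have correlation at most $\tau$ with $V_B$. For $v_0,v_1$ in these subspaces,

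$$\|v_0+v_1\|^2\ge(1-\tau)(\|v_0\|^2+\|v_1\|^2).$$

The projection of $v_0+v_1$ onto $V_{B\setminus A}$ has norm at most $\tau(\|v_0\|+\|v_1\|)\le2\tau\|v_0+v_1\|$. Such sums form a subspace of codimension at most $2k$ in $V_{(B\setminus A)^c}$, and the min-max principle completes the proof. ∎

## Appendix B: Proofs of lemmas of Section 4

We first record a consequence of Eq. (A.2). Let $U$ be a union of at most three disjoint clans $A$. Every $M\succeq0$ satisfies $M_U\preceq3\bigoplus M_A$. Completing the clans to a partition by singletons, we get

$$\bigoplus R_A\preceq CR_U,\qquad \bigoplus K_A\preceq C\bigoplus R_A^{-1}\preceq 3CR_U^{-1}\preceq 3CK_U.\tag{B.1}$$

**Proof of Lemma 4.1.** Color $\lfloor N/2\rfloor$ of $N$ leaves red and the rest blue. A caterpillar that lists the red leaves first has parsimony score one. A caterpillar in which the colors alternate has score $\lfloor N/2\rfloor$. A TBR move changes a parsimony score by at most one, see [15]. These caterpillars are thus at distance at least $\lfloor N/2\rfloor-1$.

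For part 1, changing the affinity of one edge changes the matrix by rank at most two. Let two trees differ by one TBR move. In each tree, set the affinity of the moved edge to zero, and at each of its internal endpoints set the affinity of one other edge to one. This turns both matrices into the matrix of the same forest, using at most six changes in total. The rank bound follows.

By the first paragraph, there are two trees at distance exactly $\lfloor q/12\rfloor$. The matrix of one is a valid input for both, and the lower bound follows from the triangle inequality.

For part 2, replace each leaf of the two caterpillars by a perfect binary tree of height $h$, so that $m=2^hN$. The parsimony bound still holds. The difference of the two matrices is $(S-S')\otimes uu^T$, where $S,S'$ are the affinity matrices of the caterpillars and $\|u\|^2=(2\delta^2)^h$. The row sums of $S$ and $S'$ are at most $2/(1-\delta)$. It remains to fix $h=h(\delta,\epsilon)$ large enough and let $N$ grow. ∎

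**Proof of Lemma 4.2.** We first count the clans that violate $K_A^o\preceq\eta K_A$. For each of them choose $\phi_A\in V_A$ with $\|T^{-1}\phi_A\|_2=1$ and $\|\Pi T^{-1}\phi_A\|_2^2>\eta$. By Eq. (A.2), the Gram matrix of the vectors $T^{-1}\phi_A$ has norm at most $1/(1-\xi)$. Hence $\sum_A\|\Pi T^{-1}\phi_A\|_2^2\le Q/(1-\xi)$, and there are at most $C_\eta Q$ such clans.

Next, in the Hilbert space of Appendix A, we have $y^TR^oy=\|Py\|^2$ for an orthogonal projection $P$ of rank at most $Q$. For each clan that violates $R^o_A\preceq\eta R_A$, choose a unit vector $y_A\in V_A$ with $\|Py_A\|>\sqrt\eta$.

Root $\mathcal T$ at any node, and fix an integer $D$ with $\xi^D\le\sqrt\eta/3$. Let $w_A=P_{p_A}y_A$. Let $e_A$ be the projection of $w_A$ onto $H_v$, where $v$ is the ancestor $D$ edges above $p_A$. If there is no such ancestor, put $e_A=0$. Then

$$y_A=n_A+f_A+e_A,\qquad n_A=y_A-w_A,\qquad f_A=w_A-e_A,\qquad\|e_A\|\le\sqrt\eta/3.$$

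The $n_A$ are orthogonal and have norm at most one, so $\sum_A\|Pn_A\|^2\le Q$.

In the rooted tree, each $h_u$ is a linear function of the vector above it plus an independent innovation. The vector $f_A$ has norm at most one, and involves only innovations within distance $D$ of $p_A$. Thus $f_A\perp f_B$ unless $p_A$ and $p_B$ are within distance $2D$. The Gram matrix of the $f_A$ therefore has norm at most $9\cdot4^D$, and $\sum_A\|Pf_A\|^2\le9\cdot4^DQ$. Each violating clan contributes at least $\eta/9$ to one of the two sums. This proves the count.

For the matrix inequalities, let $\Sigma^o=T\Lambda\Pi T^T\succeq0$. The remaining eigenvalues are within $2\eta$ of one, so

$$(1-2\eta)R-R^o\preceq\Sigma-\Sigma^o\preceq(1+2\eta)R.$$

For typical clans, Eq. (B.1) gives $R^o_U\preceq3\eta\bigoplus R_A\preceq C\eta R_U$. Hence

$$\Sigma_U\succeq\Sigma_U-\Sigma^o_U\succeq(1-C\eta)R_U.$$

For a clean clan, this inequality gives $\Sigma_A^o\preceq(\theta+C\eta)R_A$. If all the clans are clean, then $\Sigma_U^o\preceq C\theta R_U$ by Eq. (B.1), and so $\Sigma_U\preceq(1+C\theta)R_U$. The same argument applies to $J$ and $K$, with $J^o=T^{-T}\Lambda^{-1}\Pi T^{-1}$. ∎

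**Proof of Lemma 4.3.** Parts 1 and 3 follow from Lemma 3.1 and Eq. (7), provided that

$$g^2-C\eta>\tau_0^2,\qquad C\theta\le\tau^2,\qquad \xi^2+C\theta\le(1+\xi)^2/4.$$

For part 2, suppose that $A,B,D$ is tight but not connected, and let $U$ be its union. If the triple contains no cherry, then $\rho_{2k+1}(U)>\tau_0>2\tau$ by Lemma 3.1(3) and Eq. (7), a contradiction. So we may assume that $F=A\cup B$ is a clan. As the triple is not connected, $U=F\cup D$ is neither a clan nor $[m]$. We show that $\rho_{k+1}(F)\le C\tau$, which contradicts tightness when $\tau$ is small.

By tameness and Eq. (4), $\Sigma_A\preceq CJ_A^{-1}$ and $J_A\preceq C\Sigma_A^{-1}$. With Eq. (6), this gives $\Sigma_A\preceq CR_A$ and $J_A\preceq CR_A^{-1}$. The same holds for $B$ and $D$. By Eq. (B.1), $\Sigma_U\preceq CR_U$ and $J_U\preceq CR_U^{-1}$.

Let $S,S',S_0'$ be the matrices $\Sigma_U,J_U^{-1},K_U^{-1}$ multiplied on both sides by $R_U^{-1/2}$. We have

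$$(1-C\eta)I\preceq S\preceq CI,\qquad cI\preceq S'\preceq(1+C\eta)S_0',\qquad S_0'\preceq I,\qquad S'\preceq S.\tag{B.2}$$

The eigenvalues of $I-S_0'$ are $\rho_j(U;R)^2$. By Lemma 3.1(2), its kernel $\mathcal V_0$ has codimension $2k$, and its other eigenvalues are at least $g^2$. By tightness, there is a subspace $\mathcal V$ of the same dimension as $\mathcal V_0$ on which $z^T(S-S')z\le C\tau^2\|z\|_2^2$.

Since $I-S_0'\preceq S-S'+C\eta I$ and $\eta\le\tau^2$, every unit vector of $\mathcal V$ is within $C\tau$ of $\mathcal V_0$. The dimensions are equal, so every unit vector $z\in\mathcal V_0$ is within $C\tau$ of $\mathcal V$. As $0\preceq S-S'\preceq CI$, it follows that $z^T(S-S')z\le C\tau^2$.

By Eq. (B.2), we then have $z^TSz\le1+C\tau^2$ and $z^TS'z\ge1-C\tau^2$. The spectrum of $S'$ lies in $[c,\beta']$ with $\beta'=1+C\eta$. On this interval $1/\lambda\le1+(\beta'-\lambda)/c$. Therefore

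$$z^TSz\le1+C\tau^2,\qquad z^TS'^{-1}z\le1+C\tau^2.\tag{B.3}$$

The vectors $y\in V_F$ for which $\phi=Ry$ is supported on $F$ form a subspace of codimension $k$ in $V_F$. Take such a vector with $y^TRy=1$. Then $z=R_U^{1/2}y$ is a unit vector of $\mathcal V_0$, and Eq. (B.3) says that $y^T\Sigma y$ and $\phi^TJ\phi$ are at most $1+C\tau^2$. For every $v\in V_{F^c}$, the Cauchy–Schwarz inequality gives

$$1=\big(\phi^T(y-v)\big)^2\le(\phi^TJ\phi)\,(y-v)^T\Sigma(y-v).$$

Thus $y$ has correlation at most $C\tau$ with $V_{F^c}$ in the inner product $\Sigma$. Hence $\rho_{k+1}(F)\le C\tau$. ∎

**Proof of Lemma 4.4.** Let $\beta=1-C\eta$ be the factor in Eq. (6), and define

$$F=\beta\,\Sigma_A^{-1/2}R_A\Sigma_A^{-1/2}\preceq I,\qquad F'=\beta\,J_A^{-1/2}K_AJ_A^{-1/2}\preceq I,$$

$$\nu=\sum_{j\le t}\Big[(1-v_j^TFv_j)+(1-u_j^TF'u_j)\Big]\ge0.$$

With $N=\Sigma^{-1/2}R_0\Sigma^{-1/2}$ we have $W(R_0)=(I-N)(I+N)^{-1}$. Comparing eigenvalues gives

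$$\tfrac12(I-N)\preceq W(R_0)\preceq\tfrac12(N^{-1}-I).$$

Consequently,

$$\operatorname{tr}(W(R_0)G_A)\le-\frac12\sum_{j\le t}\big(2-y_j^TR_0y_j-\phi_j^TR_0^{-1}\phi_j\big)\le-\frac\nu2+C\eta.$$

It remains to show that $A$ is clean whenever $\nu\le c\theta^2$.

Let $M=J_A^{1/2}\Sigma_A^{1/2}$ and $M_0=F'^{1/2}MF^{1/2}$, with singular values $s_j$ and $s_j^0$. The matrix $M_0^TM_0$ is similar to $\beta^2R_AK_A$. By Eq. (4) and Lemma 3.1(1), we have $\beta\le s_j^0\le C$, and $s_j^0=\beta$ for all $j>k$.

Since $(1-\sqrt\lambda)^2\le1-\lambda$ on $[0,1]$, both $\sum_j\|F^{1/2}v_j-v_j\|_2^2$ and $\sum_j\|F'^{1/2}u_j-u_j\|_2^2$ are at most $\nu$. The $t\times t$ matrix $(u_i^TM_0v_j)$ is therefore within $2\sqrt\nu\,s_1$ of $\operatorname{diag}(s_1,\dots,s_t)$ in norm. Hence $s_j\le s_j^0+2\sqrt\nu\,s_1$ for $j\le t$. For $\nu\le1/16$, this first gives $s_1\le C$, and then

$$\prod_{j\le t}s_j\le(1+C\sqrt\nu)\prod_{j\le t}s_j^0.\tag{B.4}$$

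For a bound in the other direction, choose a $t$-dimensional subspace $\mathcal W$ that contains the $k$ leading right singular vectors of $M_0$ and an eigenvector for $\lambda_{\min}(F)$. The remaining singular values of $M_0$ are all equal. Thus $M_0^T$ maps some $t$-dimensional subspace onto $\mathcal W$ and multiplies its volumes by $\prod_{j\le t}s_j^0$.

Since $F^{-1}\succeq I$, the map $F^{-1/2}$ multiplies volumes in $\mathcal W$ by at least $\lambda_{\min}(F)^{-1/2}$. The singular values of $F^{-1/2}M_0^T=M^TF'^{1/2}$ are at most those of $M$. Therefore

$$\prod_{j\le t}s_j\ge\lambda_{\min}(F)^{-1/2}\prod_{j\le t}s_j^0.$$

Together with Eq. (B.4), this gives $F\succeq(1-C\sqrt\nu)I$. By symmetry the same holds for $F'$. For $\nu\le c\theta^2$, these two bounds imply that $A$ is clean. ∎

## Appendix C: Proof of Lemma 5.1

The network has $2m+2q-1$ nodes, and a displayed tree $\mathcal T$ has $2m-2$. Thus $2q+1$ nodes disappear, among them the root and all reticulations. The network induces a forest $\mathcal F$ on the remaining nodes, and $\mathcal F$ is a subgraph of $\mathcal T$.

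Call a node of $\mathcal F$ a *port* if it is adjacent in the network to a node that disappeared. There are at most $3(2q+1)\le9q$ ports. Every edge of $\mathcal T$ outside $\mathcal F$ joins two ports.

Define $R$ on $\mathcal T$ by keeping the matrices of the network on $\mathcal F$, and assigning $\delta I$ to all other edges. Inside a component $D$ of $\mathcal F$, every node except the top one has its only network parent in $D$. Covariances within $D$ are therefore the same in both models.

Write $y=\sum_Dy_D$, with $y_D$ supported on the terminal nodes of $D$. Require each $y_D^Tx$ to be uncorrelated with the vectors at the ports of $D$. This imposes at most $9kq$ linear conditions. It suffices to show that in both models, $y_D^Tx$ is then uncorrelated with all variables outside $D$.

In the tree this follows from the Markov property, since every path leaves $D$ through a port. In the network the top node of $D$ is a port. Hence $y_D^Tx$ is a combination of the $\zeta_v$ at the other nodes of $D$, and is uncorrelated with every $\zeta_v$ outside $D$. By Eq. (10) and induction in topological order, every variable outside $D$ is a combination of these outside terms and of the vectors at the ports of $D$. This completes the proof. ∎
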